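# Proximal Gradient Descent on the Gates of Randomly Wired Normalization-Free ResNets Learns Staircases of Any Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—A normalization-free residual network (N-F ResNet) multiplies each residual branch by a trainable scalar gate. We prove that training these gates alone can discover a feature hierarchy of unbounded height. Our network has frozen antisymmetric blocks whose random wiring respects the multiplication rules of the inputs. All gates start at zero and are trained simultaneously by full-batch proximal gradient descent, with $\ell_1$ and $\ell_2$ penalties. For uniform inputs on $\{\pm1\}^d$ and arbitrary bounded labels, the test error comes within $\varepsilon$ of the best combination of the monomials that can be reached, one variable at a time, through Fourier coefficients of size at least $\gamma$. Network size, sample size and iteration count are polynomial in $d$, $1/\gamma$ and $1/\varepsilon$, whatever the degree. Kernel methods need $2^{\Omega(d)}$ samples on this class. The theorem also covers hidden multi-hop rules over random permutations of a polynomially large set. Some of these rules cannot be approximated by polynomial-size constant-depth threshold circuits unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. The proof combines an exact sparsity property of zero initialization with a conservation law along the depth.**

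## I. Introduction

Fixup, SkipInit and ReZero [2]–[4] train deep ResNets without normalization by starting every residual branch at or near zero and giving it a trainable scale. Zhang, Ling, Lin and Lin [1] study the convergence of gradient descent (GD) on such networks. Their experiments indicate that a trainable scale outperforms a fixed one. Their analysis, like the fixed-scale analysis of [5], keeps a Gram matrix near its initial value. It therefore leaves open whether trainable gates can learn anything that a kernel cannot.

We show that they can build hidden features on top of one another, through polynomially many levels. The basic example is a *staircase* [6], such as a multiple of
$$x_{j_1}+x_{j_1}x_{j_2}+\dots+x_{j_1}x_{j_2}\cdots x_{j_r},$$
where the indices are unknown and $r$ may be as large as $d$. The learner sees only the sum. The neural network guarantee of [6] for this class trains one layer at a time.

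We consider N-F ResNets of the form
$$z^{(0)}=0,\qquad z^{(h)}=z^{(h-1)}+\alpha_hF_h(z^{(h-1)},x),\quad 1\le h\le H,\qquad f(x,\alpha)=\sum_a z_a^{(H)}, \tag{1}$$
where $a$ ranges over the channels of the residual stream. The blocks $F_h$ are frozen and independent of the target. Each either injects an input or couples two channels. These blocks are sparse and structured, unlike the dense Gaussian blocks of [1]. Training uses ordinary backpropagation, one constant step size and soft thresholding.

Our contributions are the following.

- For uniform Boolean inputs, and more generally for nearly orthogonal product features, we prove that training learns the staircase part of any bounded label in polynomial time. Conversely, the network never leaves the span of the staircase features at a polynomially smaller threshold (Theorem 1).
- We prove that a thresholded gradient norm is almost constant along the depth when training stops (Theorem 2). This prevents training from halting partway up a staircase.
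- We deduce an exponential separation from kernel methods, and a separation from constant-depth networks that is conditional on $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$ (Theorem 3).

## II. Related Work

### A. N-F ResNets

The works [1]–[4] mainly concern signal propagation and the training loss. Frankle et al. [16] observe that training only per-channel scales and shifts of a deep random network is surprisingly effective. Giannou et al. [17] prove expressivity results for that setting, without analyzing training.

Several of our ingredients are known. Proximal training with an $\ell_1$ penalty on branch scales appears in [18], and antisymmetric blocks appear in [19]. Hashing a monomial by adding the hashes of its variables is the idea behind TensorSketch [22]. Conservation of a Hamiltonian along optimal paths is classical in control theory, and is applied to regularized ResNets in [20], [21]. We prove a version for approximate stationary points at finite depth, with polynomial error, and turn it into a learning guarantee.

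### B. Theoretical analysis of hierarchical learning

Staircases can be learned by explicit greedy feature construction, as in [15]. The question is whether gradient training finds the features. Abbe et al. [6] prove this for layerwise stochastic coordinate descent on sparse random networks. The two-layer results [7], [8] treat the number of relevant coordinates as a constant.

Recent results for deep hierarchies also train layer by layer [9]–[11], and [10] uses a label for each intermediate concept. Ren, Wang and Lee [9] name end-to-end training as an open direction. Their hierarchies compose learned features with each other, which ours do not.

There are also results for joint training. Allen-Zhu and Li [12] handle $O(\log\log d)$ levels with rapidly decreasing weights. Wang et al. [13] train transformers to compose permutations, given separately labeled easier subtasks. Abbe and Sandon [14] emulate general learning algorithms by programming them into a network.

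Apart from such emulation, we know of no earlier polynomial guarantee for staircases of unbounded degree in which all layers are trained at once.

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm. Soft thresholding is $T_\mu(u)=\operatorname{sign}(u)\max(|u|-\mu,0)$, applied coordinatewise.

Let $\Gamma$ be a group with identity $s_0$ and generators $s_1,\dots,s_d\ne s_0$. Put $D=d+1$. Let $|w|$ be the word length of $w\in\Gamma$ in the generators and their inverses. The *neighbors* of $w$ are the elements $s_j^{\pm1}w$ for $1\le j\le d$.

An input is a homomorphism $x:\Gamma\to O(q)$, given by the matrices $\mathbf X_j=x(s_j)$. For a fixed unit vector $v\in\mathbb R^q$, the features are $\phi_w(x)=x(w)v$. The label $y\in\mathbb R^q$ may be noisy and satisfies $\|y\|\le1$. Put
$$\hat y_w=E\langle y,\phi_w\rangle,\qquad \mathbf G_{uw}=E\langle\phi_u,\phi_w\rangle,\qquad \mathcal R(f)=E\|f(x)-y\|^2 .$$

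*Definition 1:* The set $R_\gamma$ consists of the endpoints of all chains $w_1,\dots,w_r$ such that $w_1\in\{s_0,\dots,s_d\}$, consecutive elements are neighbors, and $|\hat y_{w_i}|\ge\gamma$ for every $i$. The minimum of $\mathcal R$ over $\operatorname{span}\{\phi_w:w\in R_\gamma\}$ is denoted by $\mathrm{OPT}_\gamma$.

The *wiring* is a random action of $\Gamma$ on a set of $m$ channels, independent of the data. We fix a channel $o$ and write $c(w)=w\cdot o$.

*Assumption 1:* For all $u\ne w$, $\;|\mathbf G_{uw}|\le\nu(|u|+|w|)^2$.

*Assumption 2:* For all $u\ne w$, $\;\Pr[c(u)=c(w)]\le\nu(|u|+|w|)^2$.

*Example 1 (Boolean inputs):* Let $\Gamma=\mathbb Z_2^d$, $q=v=1$, and let the $\mathbf X_j=x_j$ be independent uniform signs. The features are the monomials, which are orthonormal, and the $\hat y_w$ are the Fourier coefficients. Index the channels by $\mathbb Z_2^b$, and let $s_j$ act by adding an independent uniform vector. Both assumptions hold with $\nu=1/m$.

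*Example 2 (Multi-hop inputs):* Let $\Gamma$ be free, let the $\mathbf X_j$ be independent uniform permutation matrices, and let $v=e_1$. Then $\phi_w$ marks the point reached from $1$ by following the relations in $w$. Let the $s_j$ act on the channels by independent uniform permutations. Both assumptions hold with $\nu=2/\min(q,m)$.

This follows from the exposure argument of [23]. Follow a reduced word of length $\ell\ge1$ from one of $q$ points. Until a point is revisited, step $i$ is uniform over at least $q-i+1$ points, of which at most $i$ have been visited. The walk therefore ends at its start with probability at most $2\ell^2/q$ if $\ell\le q/2$. For larger $\ell$ this bound is trivial.

### B. Problem Setup

Each channel holds a vector $z_a\in\mathbb R^q$. The network (1) consists of $K$ *sweeps*. A sweep applies each of the following blocks once, in any order.

- For $0\le j\le d$, the *source block* $j$ outputs $\mathbf X_jv$ in channel $c(s_j)$.
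- For each channel $a$ and $1\le j\le d$, put $b=s_j\cdot a$. The *transport block* $(a,j)$ outputs $\mathbf X_jz_a$ in channel $b$ plus $-\mathbf X_j^\top z_b$ in channel $a$.

Thus $H=K(md+D)$, and each of the $H$ layers has its own gate. Given $n$ independent examples, define
$$\mathcal L(\alpha)=\frac1{2n}\sum_{i=1}^n\|f(x^i,\alpha)-y^i\|^2,\qquad \Phi(\alpha)=\mathcal L(\alpha)+\frac{\lambda K}2\|\alpha\|^2+\mu\|\alpha\|_1 .$$
We run proximal GD on $\Phi$:
$$\alpha(0)=0,\qquad \alpha(t+1)=T_{\eta\mu}\big((1-\eta\lambda K)\alpha(t)-\eta\nabla\mathcal L(\alpha(t))\big). \tag{2}$$
We return $\alpha(t+1)$ as soon as $\|\alpha(t+1)-\alpha(t)\|\le\eta/K$.

For $\varepsilon,\gamma,\delta\in(0,1)$, set
$$\lambda=\Big(\frac{\varepsilon\gamma^4}{35}\Big)^2,\qquad \mu=\sqrt\lambda,\qquad Q=5\sqrt{D/\lambda},\qquad \theta=\frac{\mu}{2Q},$$
$$N=\lceil2/\theta^2\rceil,\qquad M=2DN,\qquad \zeta=\frac{\theta}{NQ}.$$
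Note that $\theta\le\gamma$. Throughout, we require
$$\nu\le\frac{\delta\zeta}{144D^2N^4},\qquad n\ge\frac8{\zeta^2}\log\frac{36D^2N^2}\delta,\qquad K\ge\frac{6000\,Q^8M^3}{\lambda^3},\qquad \eta=\frac1{17Q^2MK}. \tag{3}$$
These requirements can be met with $1/\nu$, $n$, $K$ and $1/\eta$ polynomial in $d,1/\gamma,1/\varepsilon,1/\delta$. We have not optimized the exponents.

## IV. Main Results

### A. Learning guarantee for N-F ResNets

*1) Proof sketch:* There are far more features than channels. However, only polynomially many features are reachable, and the wiring sends these to different channels. Every gate that would create another feature stays exactly zero. Training therefore reduces to a nonconvex problem about the amplitudes of the reachable features.

Stationarity of the loss alone is not enough for this problem. Take $y=(x_1+x_1x_2)/2$ and place the sources last in each sweep. Fitting $x_1/2$ with a source in the final sweep gives a stationary point of the population loss, for every $K$.

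Weight decay removes such points. It forces a thresholded gradient norm to be nearly constant along the depth, and makes its average small. The gradient is then small at the output, where it compares the relative errors of neighboring features. These comparisons telescope along each chain, so errors add instead of multiplying.

*2) Detailed results:* All statements in this section and the next assume Assumptions 1 and 2 and (3). Proofs are in the Appendix.

Write $\Omega=R_\theta$. Let $\Omega^+$ consist of $\Omega$, its neighbors and $s_0,\dots,s_d$. Let $\tilde{\mathbf G}$ and $\tilde y$ be the empirical versions of $\mathbf G$ and $\hat y$.

*Lemma 1 (Few features are reachable):* We have $|\Omega|\le N$ and $\sum_{w\in\Omega}\hat y_w^2\le2$. For $u\in\Omega$ and $w\in\Omega^+$, we have $|\mathbf G_{uw}-1_{u=w}|\le\zeta/2$. With probability at least $1-\delta$, the map $c$ is injective on $\Omega^+$ and, for all such $u,w$,
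$$|\tilde{\mathbf G}_{uw}-1_{u=w}|\le\zeta,\qquad|\tilde y_w-\hat y_w|\le\zeta .$$

We work on this event from now on.

*Definition 2:* The following blocks are *live*. To each live block $e$ we attach an affine map $V_e$ on $\mathbb R^\Omega$.

- Source $j$ is live if $s_j\in\Omega$. Its map is the constant $V_e(A)=e_{s_j}$.
- Transport $(c(w),j)$ is live if $w$ and $u=s_jw$ both lie in $\Omega$. Its map is $V_e(A)=A_we_u-A_ue_w$.

A sweep has at most $dN+D\le M$ live blocks. Let $\mathcal B$ be the set of gate vectors that are supported on live blocks and satisfy $\|\alpha\|^2\le4/(\lambda K)$.

*Lemma 2 (One feature per channel):* For $\alpha\in\mathcal B$, define $A^{(0)}=0$. Put $A^{(h)}=A^{(h-1)}+\alpha_hV_e(A^{(h-1)})$ if layer $h$ is the live block $e$, and $A^{(h)}=A^{(h-1)}$ otherwise. Then, for every input,
$$z^{(h)}_{c(w)}=A_w^{(h)}\phi_w(x)\qquad(w\in\Omega),$$
and all other channels vanish. Moreover, $\|A^{(h)}\|\le4Q/5$, and $|\partial\mathcal L/\partial\alpha_h|\le\mu$ for every layer that is not live.

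*Lemma 3 (Approximate stationarity):* Every iterate of (2) lies in $\mathcal B$ and satisfies $\|\alpha\|^2\le1/(\lambda K)$. The algorithm stops within $17Q^2MK^3+1$ steps. At the returned point, the gradient $g$ of $\mathcal L$ in the live coordinates satisfies
$$g+\xi+\lambda K\alpha+\mu\sigma=0\qquad\text{for some }\sigma\in\partial\|\alpha\|_1\text{ and }\|\xi\|\le2/K. \tag{4}$$

**Theorem 1 (The gates learn the staircase part of the label):** Suppose that Assumptions 1 and 2 and (3) hold. With probability at least $1-\delta$ over the wiring and the sample, (2) stops within $17Q^2MK^3+1$ steps and returns a network $f$ with
$$\mathrm{OPT}_\theta\le\mathcal R(f)\le\mathrm{OPT}_\gamma+\varepsilon .$$

The theorem bounds the population risk and assumes nothing about the label beyond boundedness. If $E[y|x]$ lies in the span of the features in $R_\gamma$, it gives $E\|f-E[y|x]\|^2\le\varepsilon$. Three cases are worth recording.

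- *Boolean staircases.* Example 1 covers staircases of any degree, with any pattern of branching and merging. Taking all nonconstant monomials of degree at most $\ell$ as generators allows steps of $\ell$ variables, at a cost polynomial in $d^\ell$.
- *Smoothed tree ensembles.* In Example 1, let the label be a sum of $J$ regression trees of depth at most $r$. Perturb each leaf value independently and uniformly in $[-\varsigma,\varsigma]$, and assume that the label stays in $[-1,1]$. The Fourier support lies in the family of subsets of root-to-leaf paths, which is closed under subsets and has at most $J4^r$ members. Each of their coefficients has density at most $2^r/(2\varsigma)$. So with probability at least $1-\delta$, all of them lie in $R_\gamma$ for $\gamma=\delta\varsigma/(J8^r)$. The cost is polynomial when $r=O(\log d)$.
- *Hidden multi-hop rules.* In Example 2, let $y=\phi_w(x)$, where the relation sequence $w$ is unobserved and is drawn independently of $x$ from an unknown distribution. Suppose that each possible sequence, and each of its nonempty initial segments, has probability at least $\gamma$. The features have nonnegative inner products, so all these sequences lie in $R_\gamma$.

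*Remark 1 (ReLU blocks):* If $x_j=\pm1$ and $|z|<Q$, then
$$x_jz=\operatorname{ReLU}(z+Qx_j)+\operatorname{ReLU}(-z-Qx_j)-Q .$$
By Lemmas 2 and 3, every channel stays in this range. In Example 1, Theorem 1 therefore also holds for a ReLU ResNet that carries $x$ in its stream and has at most four hidden units per block.

*Remark 2 (Unstructured wiring):* The proof uses Assumption 1 only for $u\in\Omega$ and $w\in\Omega^+$. For a single Boolean chain $\sum_{i\ge1} b_ix_{j_1}\cdots x_{j_i}$ with distinct indices, we may therefore take $\Gamma=\langle s_1,\dots,s_d\mid s_j^2=1\rangle$. Indeed, $\Omega$ then contains only words $s_{j_i}\cdots s_{j_1}$, and no other word in $\Omega^+$ shares a monomial with one of them. The wiring can then be $d$ independent uniform perfect matchings, for which the exposure argument gives $\nu=4/m$.

### B. Gradient stability along the depth

Let $P^{(h)}\in\mathbb R^\Omega$ be the gradient of $\mathcal L$ with respect to $A^{(h)}$. Write $A_k$ and $P_k$ for these two vectors after $k$ sweeps. For $0\le k\le K$ and each live block $e$, define
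$$p_k(e)=\langle P_k,V_e(A_k)\rangle,\qquad \mathcal E_k=\tfrac12\|T_\mu(p_k)\|^2 .$$
Thus $p_k(e)$ is the derivative of the loss with respect to a zero gate on a new copy of $e$ inserted after sweep $k$.

**Theorem 2 (Stable and conserved gradients):** On the event of Lemma 1:

(i) At every iteration and for every input, the Jacobian between any two layers has all its singular values in $[1,e^{1/(2\lambda K)}]$.

(ii) At the returned point,
$$\max_{k,l}|\mathcal E_k-\mathcal E_l|\le\frac{3300\,Q^8M^3}{\lambda^2K},\qquad \max_e|p_K(e)|\le3\sqrt\lambda .$$

Part (i) is the usual benefit of antisymmetry. Part (ii) is the main step toward Theorem 1.

### C. Comparison with kernel and constant-depth schemes

A kernel method with $n$ samples returns a function from a space of dimension at most $n$ that does not depend on the labels. A fixed offset adds one dimension. This includes a fixed-scale ResNet in its infinite-width kernel limit. Part (i) below uses the standard dimension argument for such methods (cf. [7], [24]).

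**Theorem 3 (Separations):**

(i) In Example 1, let $d\ge50$ and $r=\lfloor d/2\rfloor$. For $S=\{j_1<\dots<j_r\}$, put
$$y_S=\frac12x_{j_1}\cdots x_{j_r}+\frac1{2r}\sum_{i=1}^{r-1}x_{j_1}\cdots x_{j_i}.$$
Theorem 1 learns every $y_S$ with $\gamma=1/d$. For any function space $U$ of dimension at most $\frac12\binom dr$, the squared $L^2$ distance from $y_S$ to $U$, averaged over $S$, is at least $1/16$.

(ii) In Example 2, put
$$y=\frac12\mathbf X_d\cdots\mathbf X_1e_1+\frac1{2d}\sum_{i=1}^{d-1}\mathbf X_i\cdots\mathbf X_1e_1 .$$
Fix $\delta$, and let $q=q(d)\ge10d^2$ be a polynomial large enough for (3) with $\gamma=1/(2d)$ and $\varepsilon=1/100$. Theorem 1 then attains risk at most $1/100$. If polynomial-size constant-depth threshold circuits, with outputs written in binary, attain this risk for all large $d$, then $\mathsf{NC}^1\subseteq\mathsf{TC}^0$ (nonuniformly).

The circuits in (ii) can simulate constant-depth, polynomial-size ReLU networks with fixed-point weights of polynomial bit length, since iterated addition and multiplication of two numbers are in $\mathsf{TC}^0$ [27].

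## V. Conclusions

We have proved that simultaneous training of zero-initialized gates learns hidden hierarchies of unbounded height in a randomly wired N-F ResNet. Zero initialization and thresholding keep different features in different channels, while weight decay keeps training from stalling.

The result relies on antisymmetric blocks, wiring compatible with $\Gamma$, nearly orthogonal features and both penalties. Its polynomial bounds are far from practical, and we report no experiments. Whether dense Gaussian blocks behave in the same way remains open.

## Appendix

### A. Proof of Lemma 1

Enumerate $\Omega$ so that each element is one of $s_0,\dots,s_d$ or a neighbor of an earlier element. The $i$-th element then has length at most $i$. For distinct words of length at most $N+1$, the bounds in Assumptions 1 and 2 are at most $16N^2\nu\le\zeta/2$.

Let $I$ be an initial segment with at most $N+1$ elements. Its Gram matrix has norm at most $1+N\zeta\le2$, so
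$$\sum_{w\in I}\hat y_w^2=E\Big\langle y,\sum_{w\in I}\hat y_w\phi_w\Big\rangle\le\Big(2\sum_{w\in I}\hat y_w^2\Big)^{1/2}.$$
Hence $\theta^2|I|\le\sum_{I}\hat y_w^2\le2$. This excludes $|I|=N+1$. It follows that $|\Omega|\le N$ and that $\Omega^+$ has at most $3DN$ elements, each of length at most $N+1$. This proves the deterministic claims.

By a union bound, $c$ fails to be injective on $\Omega^+$ with probability at most $72D^2N^4\nu\le\delta/2$. There are at most $9D^2N^2$ empirical moments, each an average of variables in $[-1,1]$. By Hoeffding's inequality, the probability that one of them deviates by more than $\zeta/2$ is at most $18D^2N^2e^{-n\zeta^2/8}\le\delta/2$. ∎

### B. Proof of Lemma 2

If $u=s_jw$, then $s_j\cdot c(w)=c(u)$, $\mathbf X_j\phi_w=\phi_u$ and $\mathbf X_j^\top\phi_u=\phi_w$. Since $c$ is injective, the formula for $z^{(h)}$ follows by induction on $h$.

Let $\mathbf B_e$ be the linear part of $V_e$. It is antisymmetric with norm at most $1$, so $\|\mathbf I+\alpha_h\mathbf B_e\|\le e^{\alpha_h^2/2}$. On $\mathcal B$ we have $\|\alpha\|\le1$. The product of these matrices over any range of layers therefore has norm at most $2$. There are at most $DK$ source layers, so
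$$\|A^{(h)}\|\le2\sum_{l\text{ source}}|\alpha_l|\le2\sqrt{DK}\,\|\alpha\|\le4Q/5 .$$

Write $A=A^{(H)}$, extended by zero outside $\Omega$. For $w\in\Omega^+$, define
$$\rho_w=\frac1n\sum_i\langle f(x^i,\alpha)-y^i,\phi_w(x^i)\rangle=\sum_{u\in\Omega}\tilde{\mathbf G}_{uw}A_u-\tilde y_w,\qquad r_w=A_w-\hat y_w .$$
Lemma 1 gives
$$|\rho_w-r_w|\le\zeta(\sqrt N\|A\|+1)\le\theta/\sqrt N . \tag{5}$$
The vector $P^{(H)}$ is the restriction of $\rho$ to $\Omega$. Its norm is at most $4Q/5+\sqrt2+\theta\le2Q$. Consequently, for all $h$ and all live $e$,
$$\|V_e(A^{(h)})\|\le Q,\qquad\|P^{(h)}\|\le4Q . \tag{6}$$

Now consider a block that is not live. A transport block with neither channel in $c(\Omega)$ outputs zero. A transport block with both channels in $c(\Omega)$ is live, by injectivity on $\Omega^+$.

In each remaining case, source or transport, the output is $\beta\phi_w$ in the single channel $c(w)$. Here $w\in\Omega^+\setminus\Omega$, and $\beta$ is independent of $x$ with $|\beta|\le Q$. No live block reads this channel, so the derivative of $\mathcal L$ with respect to the gate is $\beta\rho_w$.

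We have $|\hat y_w|<\theta$, since otherwise $w$ would belong to $\Omega$. By (5), $|\beta\rho_w|\le2Q\theta=\mu$. ∎

### C. Proof of Lemma 3

Restrict to the live coordinates, of which there are at most $MK$. If layer $h$ is the live block $e$, then on $\mathcal B$,
$$g_h=\langle P^{(h)},V_e(A^{(h-1)})\rangle,\qquad|g_h|\le4Q^2 . \tag{7}$$
The output amplitude $A$ is affine in each gate. The bound on matrix products gives $\|\partial_hA\|\le2Q$ and $\|\partial_l\partial_hA\|\le4Q$. Since $\tilde{\mathbf G}$ has norm at most $2$ on $\mathbb R^\Omega$,
$$|\partial_l\partial_h\mathcal L|=\big|\langle\partial_lA,\tilde{\mathbf G}\,\partial_hA\rangle+\langle P^{(H)},\partial_l\partial_hA\rangle\big|\le16Q^2 .$$
Thus the gradient of $\Psi=\mathcal L+\frac{\lambda K}2\|\cdot\|^2$ is $(1/\eta)$-Lipschitz on the convex set $\mathcal B$.

Suppose that $\alpha\in\mathcal B$ and $\Phi(\alpha)\le1/2$, as holds initially. Then $\|\alpha\|^2\le1/(\lambda K)$. By Lemma 2, thresholding leaves every gate that is not live at zero. The next iterate $\alpha^+$ satisfies
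$$\|\alpha^+\|\le\|\alpha\|+4\eta Q^2\sqrt{MK}\le2/\sqrt{\lambda K},$$
so $\alpha^+\in\mathcal B$. With $\Delta=\alpha^+-\alpha$, the update (2) means
$$\Delta/\eta+\nabla\Psi(\alpha)+\mu\sigma=0,\qquad\sigma\in\partial\|\alpha^+\|_1 . \tag{8}$$
Smoothness of $\Psi$ and convexity of $\|\cdot\|_1$ give
$$\Phi(\alpha^+)-\Phi(\alpha)\le\langle\nabla\Psi(\alpha)+\mu\sigma,\Delta\rangle+\frac{\|\Delta\|^2}{2\eta}=-\frac{\|\Delta\|^2}{2\eta}.$$
This closes the induction.

Each step before the last decreases $\Phi$ by more than $\eta/(2K^2)$, so there are at most $K^2/\eta$ such steps. At the last step, (8) gives (4) with $\xi=\Delta/\eta+\nabla\Psi(\alpha)-\nabla\Psi(\alpha^+)$. ∎

### D. Proof of Theorem 2

(i) A layer with a nonzero gate is live. Its Jacobian is $\mathbf I+\alpha_h\mathbf S$, where $\mathbf S$ is antisymmetric with norm at most $1$. The singular values of this matrix lie in $[1,e^{\alpha_h^2/2}]$. Multiply over the layers and use Lemma 3.

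(ii) Equation (4) is equivalent to
$$\lambda K\alpha=-T_\mu(g+\xi). \tag{9}$$
Let $a_k$ be the vector of live gates in sweep $k$. By (7) and (9),
$$\|a_k\|_1\le\tau:=\frac{5Q^2M}{\lambda K}.$$

*Step 1: Comparing gates and gradients.* The backward recursion is $P^{(h-1)}=P^{(h)}+\alpha_h\mathbf B_e^\top P^{(h)}$. By (6), within one sweep $A^{(h)}$ varies by at most $Q\tau$, and $P^{(h)}$ by at most $4Q\tau$.

Hence $p_{k-1}(e)$, $p_k(e)$ and the derivative (7) for block $e$ in sweep $k$ differ pairwise by at most $8Q^2\tau$. Since $T_\mu$ is $1$-Lipschitz and $2/K\le Q^2\tau$, equation (9) gives
$$\|T_\mu(p_l)+\lambda Ka_k\|_\infty\le9Q^2\tau\qquad\text{for }l\in\{k-1,k\}. \tag{10}$$

*Step 2: A cancellation.* Let $\Delta A$, $\Delta P$ and $\Delta p$ be the increments from $k-1$ to $k$. Summing the forward and backward recursions over the sweep gives
$$\Big\|\Delta A-\sum_{e'}a_k(e')V_{e'}(A_k)\Big\|\le Q\tau^2,\qquad\Big\|\Delta P+\sum_{e'}a_k(e')\mathbf B_{e'}^\top P_k\Big\|\le4Q\tau^2 .$$
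Substitute these into the identity
$$\Delta p(e)=\langle\Delta P,V_e(A_k)\rangle+\langle P_k,\mathbf B_e\Delta A\rangle-\langle\Delta P,\mathbf B_e\Delta A\rangle .$$
We obtain $\|\Delta p-\mathbf Ca_k\|_\infty\le12Q^2\tau^2$, where
$$\mathbf C_{ee'}=\langle P_k,\ \mathbf B_eV_{e'}(A_k)-\mathbf B_{e'}V_e(A_k)\rangle .$$
The matrix $\mathbf C$ is antisymmetric, so $\langle a_k,\mathbf Ca_k\rangle=0$. Therefore
$$|\langle a_k,\Delta p\rangle|\le12Q^2\tau^3 . \tag{11}$$

*Step 3: Conservation.* The function $\frac12\|T_\mu(\cdot)\|^2$ is convex with gradient $T_\mu$. So $\mathcal E_k-\mathcal E_{k-1}$ lies between $\langle T_\mu(p_{k-1}),\Delta p\rangle$ and $\langle T_\mu(p_k),\Delta p\rangle$. By (10), (11) and $\|\Delta p\|_1\le8MQ^2\tau$,
$$|\mathcal E_k-\mathcal E_{k-1}|\le12\lambda KQ^2\tau^3+72MQ^4\tau^2=132MQ^4\tau^2 .$$
Summing over at most $K$ sweeps proves the first claim.

*Step 4: The output gradient.* Since $\sum_k\|a_k\|^2\le1/(\lambda K)$, some $k$ satisfies $\|\lambda Ka_k\|\le\sqrt\lambda$. For this $k$, (10) gives $\mathcal E_k\le\lambda+81MQ^4\tau^2$. Hence
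$$\mathcal E_K\le\lambda+213KMQ^4\tau^2=\lambda+\frac{5325\,Q^8M^3}{\lambda^2K}\le2\lambda .$$
It follows that $|p_K(e)|\le\mu+2\sqrt\lambda=3\sqrt\lambda$. ∎

### E. Proof of Theorem 1

Lemma 3 bounds the number of steps. By Lemma 2, $f=\sum_{w\in\Omega}A_w\phi_w$, so $\mathcal R(f)\ge\mathrm{OPT}_\theta$. It remains to prove the upper bound. All vectors below are restricted to $\Omega$, which contains $R_\gamma$.

*Step 1: The coefficients in $R_\gamma$.* For a live source, $p_K(e)=\rho_{s_j}$. Neighbors $u,w\in\Omega$ are joined by a live transport block, for which $p_K(e)=\pm(\rho_uA_w-\rho_wA_u)$. Theorem 2(ii) and (5) therefore give
$$|r_{s_j}|\le4\sqrt\lambda,\qquad|r_uA_w-r_wA_u|\le4\sqrt\lambda .$$
Because $A=\hat y+r$, we have $r_uA_w-r_wA_u=r_u\hat y_w-r_w\hat y_u$. For neighbors in $R_\gamma$ this yields
$$\Big|\frac{r_u}{\hat y_u}-\frac{r_w}{\hat y_w}\Big|\le\frac{4\sqrt\lambda}{\gamma^2}.$$
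The same bound holds for $|r_{s_j}/\hat y_{s_j}|$ when $s_j\in R_\gamma$.

Every $w\in R_\gamma$ is the endpoint of a chain as in Definition 1 without repetitions. By Lemma 1, this chain has at most $2/\gamma^2$ elements. Thus $|r_w/\hat y_w|\le\kappa:=8\sqrt\lambda/\gamma^4$. Writing $W=\sum_{w\in R_\gamma}\hat y_w^2\le2$, we conclude that
$$\|A\|^2\ge(1-2\kappa)W\ge W-4\kappa . \tag{12}$$

*Step 2: The remaining coefficients.* With the transport gates fixed, $A$ is linear in the vector of source gates. Hence $\langle\rho,A\rangle=\sum_{h\text{ source}}\alpha_hg_h$. By (4), $\alpha_hg_h\le|\alpha_h\xi_h|$, so this sum is at most $2/K$. Using (5),
$$\langle r,A\rangle\le2/K+Q\theta\le\sqrt\lambda . \tag{13}$$

*Step 3: The risk.* On $\mathbb R^\Omega$ we have $\|\mathbf G-\mathbf I\|\le N\zeta=\theta/Q$. By (12) and (13),
$$\begin{aligned}\mathcal R(f)&\le E\|y\|^2-2\langle A,\hat y\rangle+\|A\|^2+Q\theta\\&=E\|y\|^2-\|A\|^2+2\langle r,A\rangle+Q\theta\\&\le E\|y\|^2-W+4\kappa+\tfrac52\sqrt\lambda .\end{aligned}$$
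Least squares on $R_\gamma$ gives
$$\mathrm{OPT}_\gamma\ge E\|y\|^2-\frac W{1-\theta/Q}\ge E\|y\|^2-W-\tfrac12\sqrt\lambda .$$
Therefore $\mathcal R(f)-\mathrm{OPT}_\gamma\le4\kappa+3\sqrt\lambda\le35\sqrt\lambda/\gamma^4=\varepsilon$. ∎

### F. Proof of Theorem 3

In both parts, the words in the target form a chain as in Definition 1. In part (ii) this uses the nonnegativity of the inner products. Hence $\mathrm{OPT}_\gamma=0$, which proves the positive claims.

(i) Let $\chi_S=\prod_{j\in S}x_j$. By Bessel's inequality, the average of $\operatorname{dist}(\chi_S,U)^2$ over $S$ is at least $1-\dim U/\binom dr\ge1/2$. Also, $y_S-\chi_S/2$ has $L^2$ norm at most $1/(2\sqrt r)\le1/10$. By the triangle inequality, the root mean square of $\operatorname{dist}(y_S,U)$ is at least $1/(2\sqrt2)-1/10>1/4$.

(ii) Let $d\ge4$, and let $f$ be a circuit with risk at most $1/100$. The points $\mathbf X_i\cdots\mathbf X_1(1)$ for $1\le i\le d$ are independent and uniform, so they are distinct with probability at least $0.95$. By Markov's inequality, $\|f-y\|<1/4$ with probability at least $0.84$.

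When both events occur, the largest coordinate of $y$ exceeds every other by at least $3/8>\sqrt2/4$. So the largest coordinate of $f$ identifies $\mathbf X_d\cdots\mathbf X_1(1)$ with probability at least $0.79$.

We now apply Kilian's randomization [26]. Given arbitrary $g_1,\dots,g_d\in S_5\subset S_q$, put $\mathbf X_i=\pi_ig_i\pi_{i-1}^{-1}$. Here $\pi_0$ is the identity and $\pi_1,\dots,\pi_d$ are independent and uniform in $S_q$. The $\mathbf X_i$ are then independent and uniform, and their product is $\pi_dg_d\cdots g_1$. We can therefore compute $g_d\cdots g_1(1)$ with probability at least $0.79$.

A majority vote over $O(d)$ independent copies has error below $120^{-d}$. Some fixed choice of the $\pi_i$ in these copies is then correct on all $120^d$ inputs. This gives polynomial-size constant-depth threshold circuits for $g_d\cdots g_1(1)$.

By Barrington's theorem [25], every $\mathsf{NC}^1$ function is computed by a polynomial-length product in $S_5$ whose factors each depend on one input bit. The product is a fixed $5$-cycle on accepted inputs and the identity otherwise. The image of $1$ distinguishes these cases, so $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. ∎
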